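\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Counting conditional strategy equilibria:\\ from a folk theorem to the Borda rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With four or more players, every action profile is supported by some conditional strategy equilibrium. We ask by how many. For finite games in which disagreement is strictly worst and each of $n$ players has $m\geq 2$ actions, we count the supporting pure equilibria asymptotically when $n\geq4$ and $n+m\to\infty$, up to a bounded factor when $n=3$ and $m$ is large, and exactly when $n=2$. For $n\geq 3$ the count is exponential in the Borda score of the profile. Hence, as $m$ grows, almost all equilibria have an outcome of nearly maximal Borda score. We also study best-response dynamics with a uniformly random start and uniformly random tie-breaking. On fine grids of a continuous game with $n\geq3$ and indifference sets of measure zero, they stop near a Borda winner with high probability, and we determine the exponential rate of the stopping time.
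\end{abstract}

\section{Introduction}\label{sec:intro}

A folk theorem lists the outcomes that some equilibrium supports. It treats an outcome that requires one particular system of threats in the same way as an outcome that survives almost anything the players plan to do off the equilibrium path. When there are finitely many strategies, the difference can be measured by counting.

This is the case in the model of \citet{bastianello2021}. A \textit{conditional strategy} is a function from the actions of the other players to one's own actions. The outcome is the fixed point of these functions that everybody likes best, and if there is no such point the players receive a disagreement payoff. As an illustration, consider two hunters.
\[
\begin{array}{r|c|c|}
\multicolumn{1}{r}{}&\multicolumn{1}{c}{\text{Stag}}&\multicolumn{1}{c}{\text{Hare}}\\ \cline{2-3}
\text{Stag}&4,4&1,2\\ \cline{2-3}
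\text{Hare}&2,1&3,3\\ \cline{2-3}
\end{array}
\]
Both diagonal profiles are supported by conditional strategy equilibria. To support (Hare, Hare), each hunter must answer Hare even to Stag. To support (Stag, Stag), the answers to Hare are irrelevant. So there are five equilibria, and four of them are efficient.

In larger games the question is more pressing. With four or more players, \textit{every} action profile is supported \citep{bastianello2021,gudmundsson2025}, so the set of equilibrium outcomes does not depend on the preferences at all. We ask what the outcome of a \textit{typical} equilibrium is.

The answer is given by a voting rule. Suppose that disagreement is strictly worst for everybody. Let player $i$ have $m_i\geq2$ actions, let $r_i(a)$ be the fraction of action profiles that she strictly prefers to $a$, and put
\[
R(a)=\sum_i (m_i-1)\,r_i(a).
\]
Minimizing $R$ means holding a Borda election among the action profiles in which player $i$ casts $m_i-1$ ballots. Theorem~\ref{thm:count} shows that, in games with sufficiently many profiles relative to the numbers of actions, the number of equilibria with outcome $a$ is proportional to
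\[
e^{-R(a)-h(a)}
\]
up to an explicit multiplicative error. Here $h(a)\in[0,1]$ is a simple term that accounts for competing fixed points. If all players have $m$ actions and $n\geq4$, the relative error vanishes as $n+m\to\infty$, uniformly over all payoffs and all $a$. If $n=3$ and $m$ is large, the formula holds up to a bounded factor.

The intuition is as follows. Against randomly written strategies, player $i$ can choose from a menu of about $m_i$ random profiles. The profile $a$ is an equilibrium outcome when none of these menus contains anything better, and this is exponentially more likely if the players rank $a$ highly.

Two consequences follow for games with $m$ actions per player (Corollary~\ref{cor:selection} and Theorem~\ref{thm:two}). First, for $n\geq3$ and $m\to\infty$, almost all equilibria have an outcome whose Borda score, normalized to $[0,1]$, is within $O(\log m/m)$ of the maximum. Second, for $n\geq2$ and $n+m\to\infty$, almost all equilibria are nearly efficient: the fraction of profiles that all players strictly prefer to the outcome is $O(\log(nm)/(nm))$.

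One may object that players do not draw their equilibrium from an urn. Theorem~\ref{thm:dynamics} therefore considers best-response dynamics from a random initial profile, for a fixed $n\geq3$ and large action sets of comparable sizes. With high probability the dynamics stop at an outcome whose weighted Borda score is beaten appreciably by only a small fraction of the profiles. On fine grids of a continuous game with indifference sets of measure zero, counting and best responding both concentrate on the weighted Borda winners (Corollary~\ref{cor:continuous}). The selection has two drawbacks, which Section~\ref{sec:continuous} illustrates: it may take exponentially long, and it may leave a player below her maxmin payoff.

\subsection{A short review of the literature}

Conditional commitments were formalized in the metagames of \citet{howard1971}. \citet{tennenholtz2004} and \citet{kalai2010} prove folk theorems for programs and for commitment devices.

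The two closest papers are \citet{bastianello2021} and \citet{gudmundsson2025}. The first introduces the model used here, records the number of conditional strategies, proves existence and a two-person folk theorem, and observes that every profile can be supported when $n\geq4$. The second treats multiple fixed points slightly differently. Its Theorem~3.3 proves that every profile is supported if there are at least four players, or three players with at least three actions each. Its authors respond to this multiplicity by restricting players to safe strategies. Both papers construct particular equilibria, and to our knowledge the equilibria have not been counted before. Adjustment processes for conditional commitments have been studied in mechanisms designed for public goods \citep{reischmann2018,heitzig2025}. We allow all conditional strategies and impose no economic structure on the payoffs.

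A uniformly random conditional strategy profile has the law of the best-reply map of a game with i.i.d.\ continuous payoffs. The Poisson behavior of its number of fixed points is thus known from the theory of random games \citep{dresher1970,powers1990}. Typical efficiency has been studied by \citet{quattropani2020} for random payoffs and by \citet{arieli2016} for random extensive forms. In our setting the game is fixed and only the equilibrium is random. Being an equilibrium can be an exponentially rare event, so we need a Poisson estimate with a small relative error. We obtain it from the local lemma \citep{erdos1975,haeupler2011} and a successive conditioning argument in the manner of \citet{boppana1989}.

Section~\ref{sec:definition} contains the definitions. Section~\ref{sec:results} counts the equilibria. Section~\ref{sec:dynamics} analyzes best-response dynamics, and Section~\ref{sec:continuous} applies the results to continuous games.

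\section{Definition of outcomes, ranks and menus}\label{sec:definition}

Let $N=\{1,\dots,n\}$ with $n\geq2$. Player $i$ has a set $A_i$ of $m_i\geq2$ actions and a utility function $u_i:A\to(0,\infty)$, where $A=\times_iA_i$. We write
\[
M=|A|=\prod_i m_i,\qquad L=\sum_i(m_i-1),\qquad K=L+1.
\]
Let $S_i$ be the set of functions $s_i:A_{-i}\to A_i$, and let $S=\times_iS_i$. At $s\in S$, player $i$ \textit{accepts} $a\in A$ if $s_i(a_{-i})=a_i$, and \textit{rejects} it otherwise. A \textit{fixed point} is a profile that everybody accepts.

Following \citet{bastianello2021}, $s$ is an \textit{agreement} if it has a fixed point $a$ such that $u_i(a)\geq u_i(b)$ for every player $i$ and every fixed point $b$. In this case $U_i(s)=u_i(a)$. Otherwise $s$ is a \textit{disagreement} and $U_i(s)=0$. A \textit{conditional strategy equilibrium} (CSE) is a pure Nash equilibrium of $(S_i,U_i)_{i\in N}$.\footnote{The original model allows $u_i(a)=0$. We take utilities to be positive so that disagreement is strictly worst.}

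To count each agreement once, fix a linear order on $A$. Write $a\succ b$ if $u_i(a)\geq u_i(b)$ for all $i$, and either some inequality is strict or $a$ strictly precedes $b$. Every agreement has exactly one fixed point $a$ such that $a\succ b$ for all other fixed points $b$. We call it the \textit{outcome}. The outcome of a disagreement is denoted by $\bot$, and $\bot\not\succ b$ for all $b\in A$.

\begin{definition}
For $a\in A\cup\{\bot\}$, let $\nu(a)$ be the number of CSE with outcome $a$. With the convention $u_i(\bot)=0$, put
\begin{align*}
W_i(a)&=\{b\in A: u_i(b)>u_i(a)\}, & r_i(a)&=|W_i(a)|/M,\\
R(a)&=\sum_i(m_i-1)r_i(a), & h(a)&=|\{b\in A\setminus\{a\}:a\not\succ b\}|/M.
\end{align*}
The \textit{weighted Borda score} of $a$ is $1-R(a)/L$. The \textit{inefficiency} of $a$ is $d(a)=|\bigcap_iW_i(a)|/M$.
\end{definition}

Thus $R(\bot)=L$ and $h(\bot)=d(\bot)=1$. We write $R_{\min}=\min_{a\in A}R(a)$. If the $m_i$ are equal and preferences are strict, the minimizers of $R$ are the usual Borda winners among the $M$ profiles.

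\begin{lemma}\label{lem:gap}
If $D=\bigcap_iW_i(a)$ is nonempty, the average of $R$ over $D$ is at most $R(a)-d(a)L/2$.
\end{lemma}

\begin{proof}
For $b\in D$ we have $W_i(b)\cup D\subseteq W_i(a)$, so $r_i(a)-r_i(b)\geq|D\setminus W_i(b)|/M$. At least half of the pairs $(b,c)\in D^2$ satisfy $u_i(c)\leq u_i(b)$. Hence the right-hand side has average at least $d(a)/2$. Multiply by $m_i-1$ and sum over $i$.
\end{proof}

An \textit{$i$-line} is a set of the form $A_i\times\{a_{-i}\}$. Two distinct profiles are \textit{adjacent} if they lie on a common line, so each profile is adjacent to $L$ others. Choosing $s_i$ means accepting exactly one profile on each $i$-line. Let $G_i$ be the set of profiles that $i$ accepts. The \textit{menu} of player $i$ is $F_i=\bigcap_{j\neq i}G_j$, which does not depend on $s_i$.

\begin{lemma}\label{lem:menu}
Against $s_{-i}$, no strategy pays player $i$ more than $\max_{b\in F_i}u_i(b)$, where the maximum is $0$ if $F_i=\emptyset$. If $F_i$ contains no $i$-line, she can make any $b\in F_i$ the unique fixed point.
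\end{lemma}

\begin{proof}
All fixed points lie in $F_i$. For the second claim, she accepts $b$, and on every other $i$-line she accepts a profile outside $F_i$.
\end{proof}

The condition on lines matters. If $F_i$ contains an $i$-line, player $i$ cannot avoid a fixed point on it, and this fixed point may turn an attractive deviation into a disagreement.

\section{Results}\label{sec:results}

\begin{theorem}[$n$-player count]\label{thm:count}
Suppose that $4K^2\leq M$, and let $\eta=13K^3/M$. Then for every $a\in A$,
\[
e^{-\eta}\;\leq\;\frac{\nu(a)}{\frac{|S|}{M}\,e^{-R(a)-h(a)}}\;\leq\; e^{\eta},
\qquad\text{and}\qquad
e^{-\eta}\;\leq\;\frac{\nu(\bot)}{|S|\,e^{-L-1}}\;\leq\; e^{\eta}.
\]
\end{theorem}

If every player has $m$ actions, then $K\leq nm$. So for $n\geq3$ the hypothesis holds for all but finitely many pairs $(n,m)$, and $\eta\leq13n^3m^{3-n}$. This bound is constant for $n=3$. For $n\geq4$ it tends to zero as $n+m\to\infty$.

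We use the following form of the local lemma \citep{erdos1975,haeupler2011}. Consider events that are each determined by a specified subset of a finite family of independent random variables, and call two events \textit{linked} if their subsets meet. Let $0<x<1$. Suppose that each of the events $B_v$, $v\in V$, is linked to at most $L$ of the others and has probability at most $x(1-x)^L$. For $V'\subseteq V$, let $Z$ be the event that no $B_v$ with $v\in V'$ occurs. Then $\Pr(Z)>0$, and every event $H$ that is linked to at most $k$ of the $B_v$ with $v\in V'$ satisfies
\begin{equation}\label{eq:lll}
\Pr(H\mid Z)\leq(1-x)^{-k}\Pr(H).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Let $P$ be the uniform distribution on $S$. Under $P$, the accepted profiles on the different lines are independent and uniform. For $a\in A$, let $P_a$ be $P$ conditioned on $a$ being a fixed point. This event has probability $1/M$ and only fixes the choices on the $n$ lines through $a$, so the choices remain independent. Let $P_\bot=P$. We fix $a\in A\cup\{\bot\}$ and show that
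\begin{equation}\label{eq:goal}
\bigl|\log P_a(s\text{ is a CSE with outcome }a)+R(a)+h(a)\bigr|\leq\eta .
\end{equation}
Put $V=A\setminus\{a\}$, $p=K/M$ and $x=2p$. Then $Kx\leq1/2$, so $(1-x)^K\geq1/2$.

\medskip
\textit{Step 1: local events.} For $b\in V$, let $X_b$ be the event that at most one player rejects $b$. It is determined by the lines through $b$. Under $P$, the profile $b$ is a fixed point with probability $1/M$, and it is rejected by $i$ alone with probability $(m_i-1)/M$. Thus $P(X_b)=p$. Passing to $P_a$ changes nothing unless $b$ lies on an $i$-line through $a$. In that case $i$ rejects $b$ and $P_a(X_b)=m_i/M$. Hence $P_a(X_b)\leq p$ for all $b\in V$.

Let $b,b'\in V$ be distinct profiles on one $i$-line. Player $i$ rejects at least one of them. If she rejects $b'$ and $X_{b'}$ occurs, then $b'\in F_i$. The event $\{b'\in F_i\}$ is contained in $X_{b'}$, and it is independent of $X_b$ because it involves no line through $b$. The same holds with $b$ and $b'$ exchanged, so
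\begin{equation}\label{eq:pair}
P_a(X_b\cap X_{b'})\leq2p^2 .
\end{equation}

For $I\subseteq N$, let $B^I_b\subseteq X_b$ be the event that one of the following holds:
\begin{itemize}
\item $b$ is a fixed point and $a\not\succ b$;
\item $b$ is rejected by exactly one player $i$, where $i\notin I$ and $b\in W_i(a)$.
\end{itemize}
Let $Z^I$ be the event that no $B_b^I$, $b\in V$, occurs. We have
\[
\mu_I:=\sum_{b\in V}P(B^I_b)=h(a)+\sum_{i\notin I}(m_i-1)r_i(a),
\qquad \Bigl|\sum_{b\in V}P_a(B_b^I)-\mu_I\Bigr|\leq Lp .
\]

\textit{Step 2: the probability of $Z^I$.} Fix $I$ and write $B_b=B_b^I$. Two of these events are linked only if their profiles are adjacent, and $p\leq x(1-x)^L$. So the local lemma applies under $P_a$.

Enumerate $V$. Given $b$, let $Z$ be the event that no earlier $B_{b'}$ occurs, and let $Z'\supseteq Z$ be the event that no earlier $B_{b'}$ with $b'$ nonadjacent to $b$ occurs. Put $q_b=P_a(B_b\mid Z)$. By \eqref{eq:lll},
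\[
q_b\leq(1-x)^{-L}P_a(B_b)\leq(1+2Lx)P_a(B_b)\leq P_a(B_b)+4Lp^2,
\]
and in particular $q_b\leq2p\leq1/2$. The event $B_b$ is independent of $Z'$. For $b'\in V$ adjacent to $b$, the event $B_b\cap B_{b'}$ is linked to at most $L$ of the events defining $Z'$. Therefore \eqref{eq:lll} and \eqref{eq:pair} give
\[
q_b\geq P_a(B_b\cap Z\mid Z')\geq P_a(B_b)-\sum_{b'\text{ adjacent to }b}P_a(B_b\cap B_{b'}\mid Z')\geq P_a(B_b)-4Lp^2 .
\]
Now $P_a(Z^I)=\prod_b(1-q_b)$ and $|\log(1-q_b)+q_b|\leq q_b^2\leq4p^2$. Consequently
\begin{equation}\label{eq:poisson}
|\log P_a(Z^I)+\mu_I|\leq4MKp^2+Lp\leq5K^3/M .
\end{equation}

\textit{Step 3: the lower bound.} Let $s$ be in the support of $P_a$, and suppose that $Z^\emptyset$ occurs. Then the outcome of $s$ is $a$. A profile $b\in F_i\cap W_i(a)$ would either be rejected by $i$ alone or be a fixed point with $a\not\succ b$, and both are excluded. By Lemma~\ref{lem:menu}, $s$ is a CSE. Since $\mu_\emptyset=R(a)+h(a)$, the lower bound in \eqref{eq:goal} follows from \eqref{eq:poisson}.

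\medskip
\textit{Step 4: the upper bound.} Let $s$ be a CSE with outcome $a$, and let $I$ be the set of players $i$ whose menu contains an $i$-line. By Lemma~\ref{lem:menu}, $Z^I$ occurs. For each $i\in I$ choose such a line. The profile $c^i$ that $i$ accepts on it is a fixed point. If $a=\bot$, any fixed point can be excluded only after the additional argument at the end of the proof, so suppose first that $a\in A$.

For $c=(c^i)_{i\in I}\in A^I$, let $H_c$ be the event that, for each $i\in I$, the profile $c^i$ is a fixed point and the other $m_i-1$ profiles on its $i$-line belong to $F_i$. On $H_c$, these other profiles are rejected by $i$ alone. So if $P_a(H_c)>0$, they are distinct for different players, and distinct from $a$ and from all the $c^j$. The event $H_c$ is a list of prescribed acceptances, and distinct compatible acceptances concern distinct lines. Writing $t(c)=|\{c^i:i\in I\}\setminus\{a\}|$, we obtain
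\[
P_a(H_c)\leq M^{-t(c)}\prod_{i\in I}(m_i/M)^{m_i-1}.
\]
Choose the $c^i$ one at a time. Each is either one of at most $n$ profiles already seen, including $a$, or one of at most $M$ new profiles. Hence $\sum_cM^{-t(c)}\leq(n+1)^{|I|}$.

The event $H_c$ is determined by the lines through at most $\sum_{i\in I}m_i$ profiles. It is therefore linked to at most $K\sum_{i\in I}m_i$ of the events $B_b^I$, and \eqref{eq:lll} gives
\[
P_a(H_c\mid Z^I)\leq P_a(H_c)\prod_{i\in I}2^{m_i}\leq P_a(H_c)\prod_{i\in I}4^{m_i-1}.
\]
Also $\mu_I\geq\mu_\emptyset-\sum_{i\in I}(m_i-1)$. Summing $P_a(Z^I\cap H_c)$ over $I$ and $c$ and using \eqref{eq:poisson}, we find that the probability in \eqref{eq:goal} is at most
\[
e^{-\mu_\emptyset+5K^3/M}\prod_{i\in N}\Bigl(1+(n+1)\bigl(4e\,m_i/M\bigr)^{m_i-1}\Bigr).
\]
We have $3\leq n+1\leq K$, $\sum_im_i\leq2K$ and $4e\,m_i/M\leq e/K<1$. So the product is at most $\exp(8eK^2/M)\leq\exp(8K^3/M)$. This proves \eqref{eq:goal} for $a\in A$.

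It remains to treat $a=\bot$. A disagreement may have several fixed points, so the claim that $Z^I$ occurs needs an argument in this case. Let $s$ be a disagreement CSE, with $I$ as above. By Lemma~\ref{lem:menu} and positivity of the utilities, $F_i=\emptyset$ for every $i\notin I$. If $I\neq N$, it follows that there is no fixed point, hence $I=\emptyset$ and $Z^\emptyset$ occurs. If $I=N$, some $H_c$ with $c\in A^N$ occurs. The same count of acceptances as above, now under $P$, bounds the probability of this by
\[
\prod_{i\in N}(n+1)(m_i/M)^{m_i-1}
=e^{-L}\prod_{i\in N}(n+1)(e\,m_i/M)^{m_i-1}
\leq e^{-L}(eK^2/M)^n\leq e^{-L-1}\,e^2K^2/M .
\]
Since $\mu_\emptyset=L+1$, adding this to the bound \eqref{eq:poisson} for $Z^\emptyset$ gives at most $e^{-L-1+\eta}$.
\end{proof}

\begin{remark}
In \citet{gudmundsson2025} a deviator evaluates a strategy profile by her favorite fixed point. Their equilibria with outcome $a\in A$ are exactly the profiles at which $a$ is a fixed point and $Z^\emptyset$ occurs. By \eqref{eq:poisson}, the formula for $\nu(a)$ holds in their model too.
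\end{remark}

From now on, $\hat a$ denotes the outcome of a CSE drawn uniformly from the set of all CSE.

\begin{corollary}[Borda selection and efficiency]\label{cor:selection}
Suppose that $4K^2\leq M$, and let $\Gamma=e^{1+2\eta}$. For all $t>0$ and $0<\delta\leq1$:
\begin{itemize}
\item[(i)] $\Pr(\hat a=\bot)\leq\Gamma e^{-L/2}$;
\item[(ii)] $\Pr(\hat a\in A\text{ and }R(\hat a)\geq R_{\min}+\log M+t)\leq\Gamma e^{-t}$;
\item[(iii)] $\Pr(\hat a\in A\text{ and }d(\hat a)\geq\delta)\leq\Gamma\delta^{-1}e^{-\delta L/2}$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\Lambda=M^{-1}\sum_{b\in A}e^{-R(b)}$. By Theorem~\ref{thm:count} there are at least $|S|\Lambda e^{-1-\eta}$ CSE. Hence
\[
\Pr(\hat a=\bot)\leq\Gamma e^{-L}/\Lambda,\qquad \Pr(\hat a=a)\leq\Gamma e^{-R(a)}/(M\Lambda)\quad(a\in A).
\]
Since $M\Lambda\geq e^{-R_{\min}}$, summing over $a$ gives (ii). Lemma~\ref{lem:gap} and Jensen's inequality give $\Lambda\geq d(a)e^{-R(a)+d(a)L/2}$ for every $a\in A\cup\{\bot\}$. Taking $a=\bot$ yields (i), and summing over the $a\in A$ with $d(a)\geq\delta$ yields (iii).
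\end{proof}

Suppose that $n\geq3$ and every player has $m$ actions, so that $\Gamma$ is bounded by an absolute constant. Take $t=\log M$ and $\delta=4\log L/L$. As $n+m\to\infty$, a fraction tending to one of the CSE have an outcome with inefficiency below $4\log L/L$ and with Borda score within $2\log m/(m-1)$ of the maximum.

Two-person games never satisfy $4K^2\leq M$, but they admit an exact count. Let $\nu^*(a)$ be the number of CSE at which $a$ is a fixed point and the payoffs are $(u_1(a),u_2(a))$. Then $\nu(a)\leq\nu^*(a)$, with equality if distinct profiles have distinct payoff vectors. For $c_i\in A_i$, let $g_i(c_i;a)$ be the fraction of the actions $c_{-i}$ such that $u_i(c_i,c_{-i})\leq u_i(a)$.

\begin{theorem}[$2$-player count]\label{thm:two}
In a two-person game, $\nu(\bot)=0$, and for every $a\in A$
\[
\nu^*(a)=\frac{|S|}{M}\prod_{i=1}^2\ \prod_{c_i\neq a_i}g_i(c_i;a).
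\]
Moreover, $\Pr(d(\hat a)\geq\delta)\leq M^2e^{-\delta L/2}$ for all $\delta>0$.
\end{theorem}

\begin{proof}
The constant strategy $c_i$ makes $(c_i,s_{-i}(c_i))$ the unique fixed point, so no disagreement is a CSE. For the same reason, every profile counted by $\nu^*(a)$ satisfies, for both players,
\[
s_{-i}(a_i)=a_{-i},\qquad u_i(c_i,s_{-i}(c_i))\leq u_i(a)\quad\text{for all }c_i\neq a_i.
\]
Conversely, these conditions say that $a$ is a fixed point and is best for each player in her menu. Then $a$ is at least as good as every fixed point for both players, and $s$ is a CSE by Lemma~\ref{lem:menu}. The conditions restrict each value of $s_1$ and $s_2$ separately, which gives the formula.

Let $\Pi(a)=\prod_i\prod_{c_i\in A_i}g_i(c_i;a)$. Since $g_1(a_1;a)g_2(a_2;a)\geq1/M$, we have $\Pi(a)\leq M\nu^*(a)/|S|\leq M\Pi(a)$. Suppose that $\nu^*(a)>0$ and $d(a)\geq\delta$. By Lemma~\ref{lem:gap} there is $b\in W_1(a)\cap W_2(a)$ with $R(a)-R(b)\geq\delta L/2$. We have $g_i(c_i;b)\geq g_i(c_i;a)>0$ for all $c_i$, and $\sum_{c_i}g_i(c_i;a)=m_i(1-r_i(a))$. Since $\log y-\log z\geq y-z$ for $0<z\leq y\leq1$,
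\[
\log\Pi(b)-\log\Pi(a)\geq\sum_im_i\bigl(r_i(a)-r_i(b)\bigr)\geq\delta L/2 .
\]
Thus $\Pr(\hat a=a)\leq\nu^*(a)/\nu^*(b)\leq Me^{-\delta L/2}$. Sum over $a$.
\end{proof}

The product is positive exactly when both players receive at least their pure maxmin payoffs at $a$. This recovers the two-person folk theorem of \citet{bastianello2021}. Since $M\leq L^2$, the second claim shows that, as $L\to\infty$, almost all CSE have inefficiency below $10\log L/L$.

\section{Best-response dynamics in $n$-person games}\label{sec:dynamics}

We now let the players search for an equilibrium themselves.

\begin{definition}
The \textit{best-response process} starts at a uniformly random $s^0\in S$. If $s^t$ is a CSE, it stops and we set $\tau=t$. Otherwise a player is drawn uniformly from those who have a profitable deviation. She replaces her conditional strategy by one drawn uniformly from her best responses, which gives $s^{t+1}$.
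\end{definition}

For $0<\varepsilon<1$, let $R_\varepsilon$ be the least number such that at least $\varepsilon M$ profiles $a\in A$ satisfy $R(a)\leq R_\varepsilon$. We use this benchmark because an isolated Borda winner may be out of reach: a player who has no reason to revise keeps rejecting the same profiles.

\begin{theorem}[Dynamic selection]\label{thm:dynamics}
Fix $n\geq3$, $\kappa\geq1$ and $0<\varepsilon<1$. For all sufficiently large $m$, the following holds in every $n$-person game with $m\leq m_i\leq\kappa m$ for all $i$. With probability at least $1-e^{-\varepsilon m/4}$, the best-response process stops at an agreement, whose outcome $a$ satisfies
\[
R(a)\leq R_\varepsilon+\varepsilon m,\qquad\text{and}\qquad R_{\min}-\varepsilon m\leq\log(1+\tau)\leq R_\varepsilon+\varepsilon m .
\]
\end{theorem}

\begin{proof}
The process may run for exponentially many steps while some strategies remain unchanged. We first show that the strategies stay well spread throughout. We then bound the probability of stopping from above and from below.

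All asymptotic notation refers to $m\to\infty$ and depends only on $n,\kappa,\varepsilon$. A quantity is \textit{negligible} if it is $O(e^{-Bm})$ for every fixed $B$. Put $w=\sqrt{\log m}$. For $T\subseteq N$, let $G_T=\bigcap_{k\in T}G_k$, with $G_\emptyset=A$, and let $M_T=\prod_{k\notin T}m_k$.

Let $\theta=1/\lceil10n\kappa/\varepsilon\rceil$, and partition $[0,1]^n$ into $\theta^{-n}$ cubes of side $\theta$. By the pigeonhole principle there is a set $Q\subseteq\{a\in A:R(a)\leq R_\varepsilon\}$ with $|Q|\geq\varepsilon\theta^nM$ on which each $r_j$ varies by at most $\theta$. Define
\[
v_j=\min_{b\in Q}u_j(b),\qquad W_j^*=\{b\in A:u_j(b)>v_j\},\qquad\rho_j=|W_j^*|/M .
\]
Each $W_j^*$ equals $W_j(b)$ for some $b\in Q$. Therefore
\begin{equation}\label{eq:rho}
\sum_jm_j\rho_j\leq R_\varepsilon+\varepsilon m/10+n .
\end{equation}
The \textit{test sets} are $A$, $Q$ and all the sets $W_j(a)$. There are polynomially many of them. Call $s\in S$ \textit{regular} if:
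\begin{itemize}
\item[(a)] $|G_k\cap\ell|\leq m/w$ for every player $k$ and every $j$-line $\ell$ with $j\neq k$;
\item[(b)] $\bigl||G_T\cap W|/M_T-|W|/M\bigr|\leq|T|\,m^{-1/3}$ for every test set $W$ and every $T$ with $|T|\leq n-2$;
\item[(c)] $|F_j|\leq mw$ for every player $j$.
\end{itemize}
By (a), no menu $F_j$ of a regular profile contains a $j$-line. So by Lemma~\ref{lem:menu}, a regular profile with outcome $a$ is a CSE if and only if $F_j\cap W_j(a)=\emptyset$ for all $j$.

\medskip
\textit{Step 1: uniform redrawing preserves regularity.} Let $s$ be regular, and replace $s_i$ by a uniform element of $S_i$. We claim that the new profile is regular except with negligible probability. We use the Chernoff and Bernstein bounds for a sum $X$ of independent indicators with mean $\xi$:
\[
\Pr(X\geq y)\leq(e\xi/y)^y,\qquad\Pr(|X-\xi|\geq y)\leq2\exp\Bigl(-\frac{y^2}{2\xi+2y/3}\Bigr).
\]
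Only the conditions involving $G_i$ can change. Each of them concerns a sum of independent indicators, one for each $i$-line.

In (a) the mean is at most $\kappa$, so the failure probability is at most $(e\kappa w/m)^{m/w}=e^{-(1+o(1))mw}$.

In (b), for $i\in T$, the mean is $\xi=|G_{T\setminus\{i\}}\cap W|/m_i$. By (b) for $T\setminus\{i\}$, the ratio $\xi/M_T$ is within $(|T|-1)m^{-1/3}$ of $|W|/M$, and so $\xi\leq2M_T$. Since $M_T\geq m^2$, a deviation of $m^{-1/3}M_T$ from the mean has probability at most $2\exp(-m^{4/3}/5)$.

In (c), for $j\neq i$, we have $F_j=G_i\cap G_{N\setminus\{i,j\}}$. By (b) the mean is $O(m)$, so the failure probability is at most $(O(1)/w)^{mw}$.

These bounds are negligible and there are polynomially many conditions, which proves the claim. The same estimates show that $s^0$ is regular except with negligible probability: reveal $s_1^0,\dots,s_n^0$ in turn, and check each condition when the last strategy involved in it is revealed.

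\medskip
\textit{Step 2: a random best response is comparable to a uniform strategy.} Let $s$ be regular and fix $i$. For $j\neq i$ put $Y_j=G_{N\setminus\{i,j\}}$. Whatever $i$ chooses, $F_j=G_i\cap Y_j$. Also $F_i\subseteq Y_j$, and $Y_j\cap Y_k=F_i$ for $j\neq k$. By (b), every test set $W$ satisfies
\begin{equation}\label{eq:size}
|Y_j\cap W|/m_i=m_j|W|/M+o(m).
\end{equation}
Let $D\subseteq\bigcup_{j\neq i}Y_j$, so that $|D|=O(m^2)$. Since $n\geq3$, each $Y_j$ lies in some $G_k$ with $k\neq i$. By (a), $D$ meets each $i$-line in at most $nm/w=o(m)$ profiles. Thus for a uniform $s_i$,
\begin{equation}\label{eq:avoid}
\Pr(G_i\cap D=\emptyset)=\prod_{i\text{-lines }\ell}\Bigl(1-\frac{|D\cap\ell|}{m_i}\Bigr)=e^{-(1+o(1))|D|/m_i}.
\end{equation}
If $J$ consists of one profile, or of two profiles on different $i$-lines, changing the corresponding factors gives
\begin{equation}\label{eq:plant}
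\Pr(J\subseteq G_i\text{ and }G_i\cap D\subseteq J)\geq m_i^{-2}e^{-(1+o(1))|D|/m_i}.
\end{equation}

Suppose that $i$ has a profitable deviation, so that $F_i\neq\emptyset$, and let $a$ maximize $u_i$ on $F_i$. Every strategy with $G_i\cap F_i=\{a\}$ is a best response. By (c) and \eqref{eq:plant} with $D=F_i$, best responses make up a fraction at least $m_i^{-2}e^{-2w}\geq m^{-3}$ of $S_i$. Therefore, when $i$ revises at a regular profile,
\begin{equation}\label{eq:density}
\text{each best response is drawn with probability between }1/|S_i|\text{ and }m^3/|S_i| .
\end{equation}
By Step~1, the next profile of the process is then regular except with negligible probability.

\medskip
\textit{Step 3: stopping at a given outcome.} We show that for all $t\geq0$ and $a\in A$,
\begin{equation}\label{eq:upper}
\Pr(\tau=t,\ s^0,\dots,s^t\text{ are regular, and }s^t\text{ has outcome }a)\leq e^{-R(a)+o(m)} .
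\end{equation}
For $t\leq1$, \eqref{eq:density} shows that any given profile is reached at time $t$ from a regular start with probability at most $nm^3/|S|$. Theorem~\ref{thm:count} applies with $\eta=O(1)$ and gives \eqref{eq:upper}.

Let $t\geq2$. Let $k$ be the player whose revision produces $s^{t-1}$, and let $i$ be the player whose revision produces $s^t$. Then $i\neq k$, because $k$ is best responding at $s^{t-1}$. On the event in \eqref{eq:upper}, $F_j\cap W_j(a)=\emptyset$ at $s^t$ for all $j$.

The menu $F_i$ is the same at $s^{t-1}$ and at $s^t$. So the set accepted by $k$ after her revision avoids $G_{N\setminus\{k,i\}}\cap W_i(a)$. Given a regular $s^{t-2}$, this has probability at most $e^{-m_ir_i(a)+o(m)}$, by \eqref{eq:size}, \eqref{eq:avoid} and \eqref{eq:density}.

Next, the set accepted by $i$ after her revision avoids $D=\bigcup_{j\neq i}(Y_j\cap W_j(a))$. The sets in this union overlap only in $F_i$. So (c) and \eqref{eq:size} give $|D|/m_i=\sum_{j\neq i}m_jr_j(a)+o(m)$. Given a regular $s^{t-1}$, avoiding $D$ has probability at most $\exp(-\sum_{j\neq i}m_jr_j(a)+o(m))$. Multiplying the two bounds and summing over the pairs $(k,i)$ proves \eqref{eq:upper}.

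\medskip
\textit{Step 4: stopping somewhere.} We show that from every regular profile that is not a CSE, the process stops within two revisions with probability at least
\begin{equation}\label{eq:lower}
\exp\Bigl(-\sum_jm_j\rho_j-o(m)\Bigr).
\end{equation}
Condition on the revising player $i$. There are two cases.

Case 1: some maximizer $a$ of $u_i$ on $F_i$ satisfies $u_j(a)\geq v_j$ for all $j\neq i$. Take
\[
J=\{a\},\qquad D=F_i\cup\bigcup_{j\neq i}(Y_j\cap W_j^*).
\]
A strategy in the event of \eqref{eq:plant} makes $a$ the unique fixed point, so it is a best response. For $j\neq i$ it also leaves $F_j\cap W_j(a)$ empty, because $W_j(a)\subseteq W_j^*\setminus\{a\}$. The new profile is therefore a CSE. By \eqref{eq:size}, \eqref{eq:plant} and \eqref{eq:density}, this happens with probability at least $\exp(-\sum_{j\neq i}m_j\rho_j-o(m))$.

Case 2: otherwise, choose a maximizer $a$ and a player $j\neq i$ with $u_j(a)<v_j$. By (b), $|Y_j\cap Q|\geq(\varepsilon\theta^n-o(1))m^2$. By (c), we can pick $b\in Y_j\cap Q$ outside $F_i$ and off the $i$-line through $a$. Take
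\[
J=\{a,b\},\qquad D=F_i\cup(Y_j\cap W_j^*).
\]
A strategy in the event of \eqref{eq:plant} again makes $a$ the unique fixed point and is a best response. The new menu $F_j$ contains $b$, and all its other elements pay $j$ at most $v_j$. So $b$ maximizes $u_j$ on $F_j$, and $u_j(b)\geq v_j>u_j(a)$. With probability at least $e^{-m_j\rho_j-o(m)}$ such a strategy is drawn and the new profile is regular, since a negligible loss does not affect this bound. By Lemma~\ref{lem:menu}, player $j$ then has a profitable deviation, and she revises next with probability at least $1/n$. Since $b\in Q$, Case~1 applies to her. Multiplying the probabilities gives \eqref{eq:lower}.

\medskip
\textit{Step 5: conclusion.} Let $t_*=2\lceil e^{R_\varepsilon+\varepsilon m/2}\rceil$. Since $t_*=e^{O(m)}$, Steps~1 and~2 show that the probability of visiting an irregular profile by time $t_*$ is negligible. Outside that event, the conclusion of the theorem can fail in four ways.

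First, the process may not stop by time $t_*$. By \eqref{eq:rho} and \eqref{eq:lower}, this has probability at most $(1-e^{-R_\varepsilon-\varepsilon m/5})^{t_*/2}$, which is negligible. Second, it may stop at a disagreement. Every revision gives the reviser a positive payoff, so this requires $\tau=0$ and has probability $O(e^{-L})$ by Theorem~\ref{thm:count}. Third, it may stop by time $t_*$ at some $a\in A$ with $R(a)>R_\varepsilon+\varepsilon m$. By \eqref{eq:upper}, this has probability at most
\[
(t_*+1)Me^{-R_\varepsilon-\varepsilon m+o(m)}=e^{-\varepsilon m/2+o(m)}.
\]
Fourth, it may stop at an agreement with $1+\tau<e^{R_{\min}-\varepsilon m}$. By \eqref{eq:upper}, this has probability at most $e^{-\varepsilon m+o(m)}$. For large $m$ these probabilities add up to less than $e^{-\varepsilon m/4}$.
\end{proof}

\section{Extension to continuous games}\label{sec:continuous}

Let $n\geq3$, and let the functions $u_i:[0,1]^n\to(0,\infty)$ be continuous, with all level sets of Lebesgue measure zero. Fix $\lambda_1,\dots,\lambda_n\geq1$. In the \textit{$m$-th grid game}, player $i$ chooses among $\lceil\lambda_im\rceil$ equally spaced points running from $0$ to $1$. Define
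\[
\beta(x)=\sum_i\lambda_i\operatorname{Leb}\{y\in[0,1]^n:u_i(y)>u_i(x)\},
\]
and call the minimizers of $\beta$ the \textit{weighted Borda winners}.

\begin{corollary}[Fine grids]\label{cor:continuous}
Under these assumptions, every weighted Borda winner is Pareto optimal. Let $O$ be a neighborhood of the set of weighted Borda winners. With probability tending to one as $m\to\infty$, a uniformly random CSE of the $m$-th grid game has its outcome in $O$, and the best-response process stops at an outcome in $O$. Moreover, $m^{-1}\log(1+\tau)\to\min\beta$ in probability.
\end{corollary}

\begin{proof}
If $u_i(y)>u_i(x)$, the set $\{z:u_i(x)<u_i(z)<u_i(y)\}$ is nonempty and relatively open, so it has positive measure. Hence a Pareto improvement strictly lowers $\beta$.

The law of $u_i$ at a uniform grid point converges weakly to its law at a uniform point of the cube. The limit has no atoms, so the distribution functions converge uniformly. Thus $\beta$ is continuous, $\max_{a\in A}|R(a)/m-\beta(a)|\to0$, and $R_{\min}/m\to\min\beta$.

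Let $\gamma>0$. For large $m$, the set $\{\beta<\min\beta+\gamma\}$ contains a fraction of the grid that is bounded away from zero. So for a sufficiently small $\varepsilon<\gamma$ we have $\limsup_mR_\varepsilon/m\leq\min\beta+\gamma$. Apply Theorem~\ref{thm:dynamics}, and Corollary~\ref{cor:selection} with $t=\log M$. With probability tending to one, both outcomes lie in $\{\beta<\min\beta+3\gamma\}$, and $m^{-1}\log(1+\tau)$ is within $3\gamma$ of $\min\beta$. By compactness, this set is contained in $O$ when $\gamma$ is small.
\end{proof}

\begin{remark}
In the three-person public good game $u_i(x)=1+\frac12(x_1+x_2+x_3)-x_i$, contributing nothing is a dominant action. Nevertheless, with $\lambda_i=1$ for all $i$, both selections converge to full contribution, and the best-response process takes $e^{m/2+o(m)}$ revisions with probability tending to one.
\end{remark}

To verify this, put $t_i=x_j+x_k+(1-x_i)$ for $\{i,j,k\}=\{1,2,3\}$, so that $u_i=(1+t_i)/2$. Let $\Phi$ be the distribution function of a sum of three independent uniform variables on $[0,1]$. Then $\beta(x)=3-\sum_i\Phi(t_i)$. The function $\Phi$ is strictly increasing on $[0,3]$ and concave on $[3/2,3]$, with $\Phi(3/2)=1/2$ and $\Phi(2)=5/6$. If some $t_i<3/2$, then $\sum_i\Phi(t_i)<5/2$. Otherwise Jensen's inequality gives
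\[
\sum_i\Phi(t_i)\leq3\,\Phi\Bigl(1+\frac{x_1+x_2+x_3}{3}\Bigr)\leq\frac52,
\]
with equality throughout exactly at $x=(1,1,1)$. So this is the unique Borda winner, and $\min\beta=1/2$.

\begin{remark}
The selected outcome need not be individually rational, and it depends on how finely the actions are described.
\end{remark}

For an example, let $u_1(x)=2-x_1$ and $u_2(x)=u_3(x)=1+x_1$. Then $\beta(x)=\lambda_1x_1+(\lambda_2+\lambda_3)(1-x_1)$. With equal grids, almost all equilibria have $x_1$ close to $1$. This is the worst result for player~1, although she could secure her best payoff in the underlying game. If instead $\lambda_1>\lambda_2+\lambda_3$, almost all equilibria have $x_1$ close to $0$. A finer grid gives a player a longer menu, and hence more weight in the selection.

\end{document}
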